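# The critical bandwidth for importance sampling with non-Gaussian product kernels in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Au and Beck suggested that an importance sampling density can work in high dimensions only if it shares the functional form of the parameter density. This paper determines how far that requirement can be relaxed by mixing translates of a product kernel with scalar bandwidth $h$. The $n$ uncertain parameters are standard Gaussian, the failure probability is bounded away from zero, and the kernel has a finite mean and well-defined exponential tail rates. An explicit constant $\rho\in[0,\infty]$, determined by the tails of the kernel and the complex zeros of its Laplace transform, separates two regimes. Let $h\sqrt{\log n}\to c$. If $c>\rho$, every mixture has relative variance at least $\exp(n^{1-\rho^2/c^2-o(1)})$, whatever the number, positions and weights of its centers, and this exponent is attained for finite $c$. If $c<\rho$, mixtures with a continuum of centers are asymptotically as efficient as any Gaussian mixture with identity covariance. For the uniform and Epanechnikov kernels with a common bandwidth, bounded variance is possible if and only if $n\exp(-\rho^2/h^2)$ is bounded.

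*Keywords:* Importance sampling; Kernel density; Reliability; Cramér's theorem; Hellinger distance

## 1. Introduction

Reliability analysis calls for the probability $P(F)=\int_Fq$ of a failure region $F\subset\mathbb R^n$ under a parameter probability density function (PDF) $q$. Here $q(\theta)=\prod_{i=1}^n\phi(\theta_i)$ is standard Gaussian. Importance sampling draws $N_s$ samples from an importance sampling density (ISD) $f$ and returns the average $\tilde P$ of $\mathbb I_F\,q/f$. The unit coefficients of variation of this estimator and of the quotient $q/f$ are given by

$$\Delta_{IS}^2(f)=\frac1{P(F)^2}\int_F\frac{q^2}f-1,\qquad \Delta_R^2(f)=\int\frac{q^2}f-1,\tag{1}$$

with the convention $q^2/0=\infty$.

Au and Beck [1] asked which ISDs keep $\Delta_{IS}$ bounded as $n\to\infty$. They showed that Gaussian mixtures with identity covariance and bounded centers do so, and that the quotient degenerates for a product ISD with a fixed marginal other than $\phi$. They ended by suggesting that the ISD must have the same functional form as $q$.

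Their argument for this concerns a single product density, whereas kernel methods use mixtures [2–5]. A mixture can be far closer to $q$ than any of its components. Later analyses of high-dimensional importance sampling [6–9] explain the degeneracy geometrically, relate the sample size to a divergence, or treat adaptive Gaussian ISDs. To our knowledge, none determines what the best mixture of a given non-Gaussian kernel can achieve.

The closest earlier work concerns Cramér's theorem [10], which says that independent summands of a Gaussian variable are Gaussian. Sapogov proved a stable version, and Maloshevskii showed that its order is optimal [11,12]. The refinement by Chistyakov and Golinskii (see [13, Eq. (2.2)]), combined with Section 3 below, would restrict a non-Gaussian kernel of finite variance to bandwidths $O(\log\log n/\sqrt{\log n})$. Proofs in this area show that the transform of a truncated summand has no zeros in a disc, whose radius is not sharp; see, for example, [14, Lemma 5.1].

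We keep the idea that zeros are the obstruction, and find the exact region that must be free of them for a summand of fixed shape. It is not a disc. A matching construction shows that zeros and tails are the only obstructions at this scale. This gives the exact exponent in the stability problem and the critical bandwidth with its constant.

Section 2 defines the classes of ISDs. Section 3 reduces the problem to one dimension, and Section 4 illustrates the mechanism. The main results are in Section 5, followed by examples. Two longer proofs are given in the Appendix.

## 2. Kernel ISDs and their applicability

Fix a PDF $k$ on $\mathbb R$, let $Y,Y_1,Y_2,\dots$ be independent with PDF $k$, and put $M(z)=\mathrm Ee^{zY}$. A *kernel ISD* is the PDF of

$$\Theta=Z+S\,(Y_1,\dots,Y_n),\tag{2}$$

where the center $Z\in\mathbb R^n$ and the scalar bandwidth $S>0$ have any joint law and are independent of the $Y_i$. Let $\mathcal P(n,h)$ be the class with $S=h$. Let $\mathcal P^+(n,h)$ be the larger class with $S\ge h$, which allows each center its own bandwidth. The law of $(Z,S)$ may be discrete or continuous, and may be chosen with full knowledge of $F$.

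**Definition 1** (after [1]). A sequence of classes is *applicable in high dimensions* if it contains ISDs $f_n$ for which $\Delta_{IS}(f_n)$ stays bounded as $n\to\infty$.

Two postulates hold throughout. The first is the one made in [1].

**Postulate 1.** The failure regions $F=F_n$ satisfy $\inf_nP(F_n)>0$.

**Postulate 2.** $\mathrm E|Y|<\infty$, $\mathrm EY=0$, and the limits $\lambda_\pm=\lim_{y\to\infty}-y^{-1}\log P(\pm Y>y)$ exist in $[0,\infty]$.

The limits exist for compactly supported, sub-Gaussian and log-concave kernels, and for power-law tails. Put $\lambda=\min(\lambda_+,\lambda_-)$, so that $M$ is analytic for $|\mathrm{Re}\,z|<\lambda$. Define

$$I(a+ib)=\begin{cases}a^2+b^2,&|a|\le|b|,\\[2pt] \tfrac12(|a|+|b|)^2,&|a|\ge|b|.\end{cases}\tag{3}$$

The set $\mathcal E_r=\{z:I(z)\le r^2\}$ is the convex hull of the disc $|z|\le r$ and the two points $\pm\sqrt2\,r$. The same shape occurs in the phase diagram of the random energy model at complex temperature [15].

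**Definition 2.** The *critical radius* $\rho\in[0,\infty]$ of the kernel is given by

$$\rho^2=\min\Big\{\tfrac12\lambda^2,\ \inf\{I(z):|\mathrm{Re}\,z|<\lambda,\ M(z)=0\}\Big\}.\tag{4}$$

Thus $\mathcal E_r$ is enlarged until it meets a zero of $M$ or the edge of the strip of convergence.

Below, $G$ is a standard Gaussian variable independent of everything else. The letter $C$ denotes positive constants that may depend on the kernel and on fixed auxiliary parameters, but not on $n$ or $h$.

## 3. Reduction to one dimension

For PDFs $f$ and $g$, let

$$D(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad\chi(f,g)=\int\frac{(f-g)^2}g .$$

We use the standard facts that $D\le\chi$ and $D\le\int|f-g|\le\sqrt\chi$, that $\sqrt D$ is a metric, and that neither $D$ nor $\chi$ increases when the same random map is applied to both laws. Since $f^2/g=f+(f-g)+(f-g)^2/g$, every bounded $W\ge0$ satisfies

$$\int W\frac{f^2}g\le\int Wf+(\sup W)\Big(\sqrt{\chi(f,g)}+\chi(f,g)\Big).\tag{5}$$

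Put $A(f)=\int\sqrt{qf}$, and define the one-dimensional approximation errors

$$d(h)=\inf_{g\in\mathcal P(1,h)}D(\phi,g),\qquad V(h)=\inf_{g\in\mathcal P(1,h)}\chi(\phi,g).$$

The function $d$ is nondecreasing. Indeed, $X\mapsto\sqrt{1-t^2}\,X+tG$ preserves $\phi$ and maps $\mathcal P(1,h)$ into $\mathcal P(1,h\sqrt{1-t^2})$.

The first part of the next proposition is Le Cam's bound for mixtures of product measures [16].

**Proposition 1.**

1. *Let $\mathcal S$ be an interval of bandwidths. If every one-dimensional kernel ISD $g$ with $S\in\mathcal S$ has $D(\phi,g)\ge\delta$, then every $n$-dimensional kernel ISD $f$ with $S\in\mathcal S$ has $A(f)\le e^{-n\delta/2}$.*
2. *The infimum of $1+\Delta_R^2$ over $\mathcal P(n,h)$ is $(1+V(h))^n$, and it is approached by product densities.*
3. *Every ISD satisfies*
$$1+\Delta_{IS}^2(f)\ge\frac{P(F)}{A(f)^2},\qquad P\big(\tilde P\ge\tfrac12P(F)\big)\le A(f)\sqrt{\frac{2N_s}{P(F)}}.\tag{6}$$

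**Proof.** In (2), $Y_j$ is independent of $(Z,S,\Theta_1,\dots,\Theta_{j-1})$. The conditional PDF $g$ of $\Theta_j$ given the earlier coordinates is therefore a one-dimensional kernel ISD with bandwidth in the same set.

Factor $f$ into these conditional PDFs and integrate from the last coordinate to the first. In part 1, each step contributes $\int\sqrt{\phi g}\le1-\delta/2$. In part 2, each contributes $\int\phi^2/g\ge1+V(h)$, and products give the converse.

For part 3, apply Hölder's inequality on $F$ to $q=(q^2/f)^{1/3}(\sqrt{qf})^{2/3}$. For the second bound, subadditivity of the square root gives $\mathrm E\sqrt{\tilde P}\le\sqrt{N_s}\,A(f)$, and Markov's inequality applies. □

In particular,

$$P(F)\,e^{nd(h)}\le\inf_{\mathcal P(n,h)}(1+\Delta_{IS}^2)\le P(F)^{-2}e^{nV(h)}.\tag{7}$$

## 4. The basic mechanism

Let $k$ be uniform on $[-1,1]$, so that $M(i\pi)=0$, and let $S=h$. Wherever a kernel is centered, the variables $\cos(\pi\Theta_i/h)$ are independent with mean zero under that kernel. Under $q$ their mean is $e^{-\pi^2/2h^2}$. Their sum therefore distinguishes $q$ from all the mixtures at once when $ne^{-\pi^2/h^2}$ is large. A similar Fourier calculation underlies the smoothing parameter of a lattice [17].

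For a general kernel, the zeros need not lie on the imaginary axis. The corresponding test functions are then unbounded, and truncating them produces the straight edges of $\mathcal E_r$. It must also be shown that no other test does better. This requires a nonnegative law for the centers that cancels every other discrepancy to exponential accuracy.

## 5. Analysis of applicability

### 5.1. Best approximation of one coordinate

**Proposition 2.** *Under Postulate 2,*

$$\lim_{h\to0}h^2\log d(h)=\lim_{h\to0}h^2\log V(h)=-\rho^2 .$$

The lower bound on $d$ is proved in Appendix A.1 and the upper bound on $V$ in Appendix A.2. These suffice because $d\le V$. In the language of Cramér's theorem, the proposition gives the exact exponential rate at which $hY$ plus the best independent variable approaches a standard Gaussian.

### 5.2. The critical bandwidth

**Proposition 3.** *Assume Postulates 1 and 2, and let $h_n\sqrt{\log n}\to c\in[0,\infty]$.*

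1. *If $c>\rho$, then uniformly over $f\in\mathcal P^+(n,h_n)$,*
$$A(f)\le\exp\big(-n^{1-\rho^2/c^2-o(1)}\big),\qquad\log(1+\Delta_{IS}^2(f))\ge n^{1-\rho^2/c^2-o(1)}.$$
*If also $c<\infty$, the infimum of $\log(1+\Delta_{IS}^2)$ over either $\mathcal P(n,h_n)$ or $\mathcal P^+(n,h_n)$ equals $n^{1-\rho^2/c^2+o(1)}$.*

2. *If $c<\rho$, then $\mathcal P(n,h_n)$ is applicable in high dimensions. Moreover, for any mixtures $f_n$ of Gaussian PDFs with identity covariance, there are $f_n'\in\mathcal P(n,h_n)$ with*
$$1+\Delta_{IS}^2(f_n')\le(1+o(1))\big(1+\Delta_{IS}^2(f_n)\big).$$

**Proof.** *Part 1.* The class $\mathcal P^+(n,h)$ grows as $h$ decreases, so the case $c=\infty$ follows from the finite cases. Let $c<\infty$. Choose $s_0$ with $\sup_tP(|Y-t|\le2/s_0)\le1/2$. Divide the bandwidths into $[s_0,\infty)$ and $O(n^3)$ intervals of length at most $n^{-3}$ covering $[h_n,s_0)$.

Consider a one-dimensional variable $X=Z+SY$ with PDF $g$. If $S\ge s_0$, then $P(|X|\le2)\le1/2$, so $D(\phi,g)$ exceeds a positive constant.

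If $S$ lies in a short interval with left end $s$, put $X'=Z+sY$. Apply the map $x\mapsto\sqrt{1-n^{-2}}\,x+G/n$ to $X$ and $X'$. The resulting PDFs are at $L^1$ distance at most $n\mathrm E|X-X'|\le Cn^{-2}$. The triangle inequality and the monotonicity of $d$ give

$$\sqrt{D(\phi,g)}\ge d\big(h_n\sqrt{1-n^{-2}}\big)^{1/2}-C/n .$$

By Proposition 2, $D(\phi,g)\ge n^{-\rho^2/c^2-o(1)}$, uniformly over all the intervals.

Any $f\in\mathcal P^+(n,h_n)$ is a convex combination of $O(n^3)$ kernel ISDs $f_j$, one for each interval, and $A(f)\le\sum_jA(f_j)$. Proposition 1 now gives the two displayed bounds. The matching upper bound follows from (7) and Proposition 2.

*Part 2.* Proposition 2 gives $nV(h_n)\to0$. Hence there are product densities $g_n\in\mathcal P(n,h_n)$ and positive numbers $\delta_n\to0$ with $\chi(q,g_n)\le\delta_n$.

Write $f_n=\mu_n*q$. As in defensive sampling [18], let $\mu_n'$ be $(1-\eta)\mu_n$ plus an atom of mass $\eta=\delta_n^{1/6}$ at the origin. Put

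$$\bar f_n=\mu_n'*q=(1-\eta)f_n+\eta q,\qquad f_n'=\mu_n'*g_n\in\mathcal P(n,h_n).$$

Then $\chi(\bar f_n,f_n')\le\delta_n$. Inequality (5) with $W=\mathbb I_F(q/\bar f_n)^2\le\eta^{-2}$ yields

$$\int_F\frac{q^2}{f_n'}\le\frac1{1-\eta}\int_F\frac{q^2}{f_n}+2\delta_n^{1/6}.$$

Divide by $P(F)^2$ and use Postulate 1. The choice $f_n=q$ proves applicability. □

By (6), the breakdown above the threshold affects typical simulation runs as well as the variance. If $N_s\le\exp(n^\alpha)$ with $\alpha<1-\rho^2/c^2$, the estimate is below $P(F)/2$ with probability tending to one.

### 5.3. Behavior at the threshold

For several common kernels, the gap at $c=\rho$ can be closed.

**Proposition 4.** *Assume Postulates 1 and 2. Suppose that $\rho^2<\lambda^2/2$ and that the only zeros of $M$ in $\mathcal E_\rho$ are simple zeros at $\pm i\rho$. Then*

$$V(h)=(2+o(1))\,e^{-\rho^2/h^2}\quad\text{as }h\to0.\tag{8}$$

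*For any bandwidths $h_n$, the class $\mathcal P(n,h_n)$ is applicable in high dimensions if and only if $\tau_n=ne^{-\rho^2/h_n^2}$ is bounded. If $\tau_n\to\tau<\infty$, the infimum of $\Delta_R^2$ over this class tends to $e^{2\tau}-1$.*

**Proof.** Put $b=\rho/h$ and $u(x)=\cos bx$. Every $g\in\mathcal P(1,h)$ has $\int ug=0$, whereas $\int u\phi=e^{-b^2/2}$. Thus $e^{-b^2/2}\le\int|\phi-g|\le2\sqrt{D(\phi,g)}$, and

$$d(h)\ge\tfrac14e^{-\rho^2/h^2}\quad\text{for all }h>0.\tag{9}$$

The Cauchy–Schwarz inequality also gives

$$e^{-b^2}\le\chi(\phi,g)\int u^2g\le\chi(\phi,g)\Big(\tfrac12+o(1)+\sqrt{\chi(\phi,g)}\Big),$$

which is the lower bound in (8).

Appendix A.2 supplies a PDF $\psi$ and some $g\in\mathcal P(1,h)$ such that, uniformly in $x$,

$$\frac{\psi(x)}{\phi(x)}=1-2e^{-b^2/2}\cos bx+O(e^{-b^2}),\qquad\chi(\psi,g)=o(e^{-b^2}).\tag{10}$$

Apply (5) to $\psi$ and $g$ with $W=(\phi/\psi-1)^2=O(e^{-b^2})$. This gives $\int(\phi-\psi)^2/g\le(2+o(1))e^{-b^2}$. The triangle inequality in $L^2(dx/g)$ then proves the upper bound in (8). The remaining statements follow from (7)–(9) and part 2 of Proposition 1. □

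## 6. Illustrative examples

The critical radius depends on the kernel alone, so finding it requires no system analysis.

### 6.1. Example 1: compactly supported kernels

Let $k(y)\propto(1-y^2)^\alpha$ on $[-1,1]$, with $\alpha\ge0$. Then $M(it)\propto t^{-\alpha-1/2}J_{\alpha+1/2}(t)$, whose zeros are real and simple [19]. Proposition 4 applies, with $\rho$ the first positive zero. The uniform kernel has $\rho=\pi$, and the Epanechnikov kernel ($\alpha=1$) has $\rho=4.4934\ldots$

A finite mixture in $\mathcal P(n,h)$ with $m$ centers must cover $F$, which requires $m(2h)^n(2\pi)^{-n/2}\ge P(F)$. Applicability therefore forces

$$m^{1/n}\ge(1-o(1))\,\rho^{-1}\sqrt{(\pi/2)\log n}.$$

No exponential number of centers suffices, at any common bandwidth. In contrast, the continuous mixture that replaces a single design-point ISD in Proposition 3 is a weighted sum of just two product densities.

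### 6.2. Example 2: kernels with heavier tails

The Laplace kernel $\frac12e^{-|y|}$ has $M(z)=1/(1-z^2)$. There are no zeros, and $\rho=1/\sqrt2$. A Student kernel with finite mean has $\rho=0$, so it needs $h_n=o(1/\sqrt{\log n})$.

Next take $k=(1-w)\mathcal N(0,1)+w\mathcal N(0,s^2)$, with $s>1$ and $0<w<1/2$, and put $\gamma=\log((1-w)/w)$. Its characteristic function is positive, so the test of Section 4 is unavailable. The zeros of $M$ solve

$$z^2=\frac{2(\gamma+(2j+1)\pi i)}{s^2-1},\qquad j\in\mathbb Z.$$

They have $\mathrm{Re}\,z^2>0$, so $I(z)=(|z^2|+|\mathrm{Im}\,z^2|)/2$ and

$$\rho^2=\frac{\pi+\sqrt{\pi^2+\gamma^2}}{s^2-1}.$$

Here the threshold is set by a straight edge of $\mathcal E_\rho$. It is strictly smaller than the modulus of the nearest zero.

### 6.3. Example 3: limits of the results

The Gaussian kernel has $\rho=\infty$. It is the only such kernel with $\mathrm E\exp(|Y|^{1+\delta})<\infty$ for some $\delta>0$. Indeed, $M$ is then entire of finite order, so without zeros it is the exponential of a polynomial. By Marcinkiewicz's theorem [11], that polynomial has degree at most two. Without the moment condition there are other cases, such as a centered Poisson variable plus a Gaussian one. For these, Proposition 3 gives applicability for every finite $c$ but does not locate a threshold.

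The bandwidth in (2) must be a scalar. Wilson's layered representation [20],

$$e^{-x^2/2}=\int_0^1\mathbb I\Big\{-\sqrt{-2\log(1-t)}<x<\sqrt{-2\log t}\Big\}\,dt,$$

writes $\phi$ as a mixture of uniform PDFs on intervals longer than one. If every coordinate of every component may have its own bandwidth, $q$ is therefore itself a mixture of wide boxes.

## 7. Conclusions

For standard Gaussian parameters and mixtures of a product kernel with scalar bandwidth, the suggestion of [1] on functional form has a sharp quantitative version. Under Postulates 1 and 2, a kernel with $0<\rho<\infty$ has critical bandwidth $\rho/\sqrt{\log n}$. If the bandwidth exceeds this by a fixed factor, no choice of design points, pre-samples or weights avoids a stretched exponential variance. If it is smaller by a fixed factor, a suitable continuous law of centers reproduces the efficiency of any Gaussian design-point ISD with identity covariance. Kernels with dependent coordinates, and kernels whose shape changes with $n$, are not covered.

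## Appendix

### A.1. Lower bound in Proposition 2

Put $N=h^{-2}$ and suppose that the bound fails. Then there are $r>\rho$, a sequence $h\to0$, and variables $X=Z+hY$ with PDFs $g$ such that $\varepsilon=D(\phi,g)\le e^{-Nr^2}$.

For every Borel set $E$, $|\sqrt{P(X\in E)}-\sqrt{P(G\in E)}|\le\sqrt\varepsilon$. Also $P(Z>x)P(Y\ge0)\le P(X>x)$. Hence, for $0\le x\le\sqrt2\,r/h$,

$$\tfrac12P(G>x)-\varepsilon\le P(X>x)\le4e^{-x^2/2},\qquad P(Z>x)\le Ce^{-x^2/2}.\tag{11}$$

For such $x$ and any $s\ge x$, it follows that

$$\mathrm E[e^{sZ};Z\le x]\le1+\int_0^xse^{sy}P(Z>y)\,dy\le C(1+sx)e^{sx-x^2/2}.\tag{12}$$

**Case 1: $\rho^2=\lambda^2/2$.** After a reflection, $\lambda=\lambda_+<\sqrt2\,r$. We claim that for each fixed $t<\lambda$,

$$P(Z>t/h)\ge e^{-N\lambda^2/2-o(N)}.\tag{13}$$

If $t<0$, the left side tends to one, because $Z=X-hY$ is tight. Otherwise choose $s\in(t,\lambda)$. Markov's inequality and (12) give

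$$\begin{aligned}P(X>s/h)&\le P(Z>t/h)+M(s)e^{-Ns^2}\,\mathrm E[e^{sZ/h};Z\le t/h]\\&\le P(Z>t/h)+CNe^{-N[s^2+(s-t)^2]/2}.\end{aligned}$$

By (11), the left side is $e^{-Ns^2/2+o(N)}$. The last term is negligible in comparison, and (13) follows.

Now fix $v\in(\lambda,\sqrt2\,r)$. By (13) and Postulate 2,

$$P(X>v/h)\ge P(Z>t/h)\,P\big(Y>(v-t)N\big)\ge e^{-N[\lambda^2/2+\lambda(v-t)]-o(N)}.$$

As $t\uparrow\lambda$, the bracket tends to $\lambda v-\lambda^2/2<v^2/2$. For $t$ close to $\lambda$, this contradicts (11).

**Case 2: $\rho^2<\lambda^2/2$.** There is a zero $\zeta=a+ib$ of $M$ with $I(\zeta)<\min(r^2,\lambda^2/2)$. After reflection and conjugation, $a\ge0$ and $b>0$. Since $(a+b)^2\le2I(\zeta)$, we can choose $v$ with $a+b<v<\min(\sqrt2\,r,\lambda)$. Put

$$z=\zeta/h,\qquad x_0=v/h,\qquad u(x)=e^{zx-z^2/2}\,\mathbb I\{x\le x_0\},\qquad U=\sup|u|.$$

Then

$$\eta:=Ue^{-Nv^2/2}=e^{-N[(v-a)^2-b^2]/2}$$

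is exponentially small in $N$. Since $\mathrm Ee^{zG-z^2/2}=1$,

$$|\mathrm Eu(G)-1|\le e^{Nb^2/2}P\big(G>(v-a)/h\big)\le\eta .$$

Next let $y\le x_0$. Because $M(\zeta)=0$ and $a\le v$,

$$|\mathrm Eu(y+hY)|=\Big|\mathrm E\big[e^{z(y+hY)-z^2/2};\,y+hY>x_0\big]\Big|\le UM(v)e^{x_0(y-x_0)}.$$

For $y>x_0$ use the bound $U$. Averaging over $y=Z$ with (11) and (12) gives $|\mathrm Eu(X)|\le CN\eta$. Consequently

$$\int u\,(\phi-g)\to1.\tag{14}$$

On the other hand, $\phi-g=2\sqrt\phi(\sqrt\phi-\sqrt g)-(\sqrt\phi-\sqrt g)^2$, so

$$\Big|\int u\,(\phi-g)\Big|\le2\sqrt{\varepsilon\,\mathrm E|u(G)|^2}+\varepsilon U.\tag{15}$$

Here $\varepsilon U\le\eta$, and

$$\mathrm E|u(G)|^2=e^{N(a^2+b^2)}P\big(G\le(v-2a)/h\big).$$

If $a\le b$, this is at most $e^{NI(\zeta)}$. If $a>b$, take $v<2a$. It is then at most $e^{N[a^2+b^2-(2a-v)^2/2]}$, and the bracket tends to $(a+b)^2/2=I(\zeta)$ as $v\downarrow a+b$. Since $I(\zeta)<r^2$, in both cases $v$ can be chosen so that the right side of (15) tends to zero. This contradicts (14). □

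### A.2. Construction of the law of the centers

Formally, the centers should have Laplace transform $e^{z^2/2}/M(hz)$. Division by the transform of the kernel is the usual deconvolution formula [21], and saddle-point inversion is used for Cramér's problem in [14]. Here the inversion contour is cut off at endpoints that move with the point of evaluation.

Fix $0<\ell<\sqrt2\,r<\lambda$, and put $R=r/h$ and $L=\ell/h$. Two cases are treated together.

**(a)** Here $r<\rho$. Set $B=1$, $\psi=\phi$ and $K=1$.

**(b)** Here the kernel is as in Proposition 4, $\rho<r\le1.1\rho$, and $\mathcal E_r$ contains no zeros of $M$ except $\pm i\rho$. With $b=\rho/h$, set

$$B(z)=\frac{\cosh b^2-\cos bz}{\cosh b^2-1},\qquad\psi(x)=\phi(x)\,\frac{\cosh b^2-e^{b^2/2}\cos bx}{\cosh b^2-1},\qquad K=e^{b(R-b)}.$$

Then $B(\pm ib)=0$ and $|B(z)-1|\le Ce^{b|\mathrm{Im}\,z|-b^2}$.

In both cases, for small $h$, $\psi$ is a PDF with $\psi\le2\phi$, and

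$$\psi(x)=\frac1{2\pi i}\int e^{z^2/2-zx}B(z)\,dz,\qquad|B(z)|\le CKe^{R(|\mathrm{Im}\,z|-R)_+},\tag{16}$$

where the integral is over any vertical line.

**Proposition 5.** *In both cases, for all small $h$ there is $g\in\mathcal P(1,h)$ with $\chi(\psi,g)\le CK^2R^3e^{-L^2/2}$.*

**Proof.** The function $Q(z)=B(z)/M(hz)$ is analytic near the convex set $\mathcal E_R$ and real on the real axis. Since $M$ has no zeros on $\partial\mathcal E_r$, the maximum principle gives $|Q|\le CK$ on $\mathcal E_R$. For $|x|\le L$ and $y\in\mathbb R$, define

$$w(x)=\frac x2+i\sqrt{R^2-\frac{x^2}4},\qquad\Gamma(x,y)=\frac1{2\pi i}\int_{\overline{w(x)}}^{w(x)}e^{z^2/2-zy}Q(z)\,dz,$$

using any path in $\mathcal E_R$. The function $\Gamma$ is real. The unnormalized density of the centers is

$$m(y)=\begin{cases}\Gamma(y,y),&|y|\le L,\\ \phi(y),&|y|>L.\end{cases}$$

Put $g_0(x)=\mathrm E\,m(x-hY)$.

*Step 1: positivity.* For $|y|\le L$, integrate along the two segments joining $y$ to the endpoints. The number $\omega=(w(y)-y)/R$ has modulus one and positive imaginary part, and

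$$\mathrm{Re}\,\omega^2=\frac{y^2}{2R^2}-1\le-\kappa,\qquad\kappa=1-\frac{\ell^2}{2r^2}>0.$$

Completing the square gives

$$\frac{m(y)}{\phi(y)}=\sqrt{\frac2\pi}\;\mathrm{Im}\int_0^Re^{t^2\omega^2/2}\,Q(y+t\omega)\,\omega\,dt .$$

By Cauchy's theorem, $\int_0^\infty e^{t^2\omega^2/2}\omega\,dt=i\sqrt{\pi/2}$. In case (a), $Q(y+t\omega)=1/M(hy)+O(ht)$. Therefore, uniformly for $|y|\le L$,

$$m(y)/\phi(y)=1/M(hy)+o(1).\tag{17}$$

In case (b), the same expansion of $Q$ holds where $\mathrm{Im}(t\omega)\le0.9b$, with an additional error $O(e^{-0.1b^2})$. On the rest of the segment, $\mathrm{Re}(t\omega)^2=t^2-2(\mathrm{Im}\,t\omega)^2\le R^2-1.62b^2$. Since $R\le1.1b$, the integrand there is at most $CKe^{R^2/2-0.81b^2}\le Ce^{-0.1b^2}$ in modulus. So (17) holds again.

Thus $C^{-1}\phi\le m\le C\phi$ on $\mathbb R$. Jensen's inequality, with $\mathrm EY=0$, and the exponential Markov inequality now give

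$$g_0\ge C^{-1}\phi,\qquad\int_{|x|>L}g_0\le C\,P(|G+hY|>L)\le C\big(M(\ell)+M(-\ell)\big)e^{-L^2/2}.\tag{18}$$

*Step 2: moving the endpoints.* We show that for $|x|\le L$ and all real $y$,

$$|m(y)-\Gamma(x,y)|\le CKR\,\exp\Big(\frac{x^2}4-\frac{xy}2-\frac{L^2}4\Big).\tag{19}$$

If $z=w(t)$, with $|t|\le L$ and $t$ between $x$ and $y$, then

$$\mathrm{Re}\Big(\frac{z^2}2-zy\Big)=\frac{(t-y)^2-y^2}4-\frac{R^2}2\le\frac{x^2}4-\frac{xy}2-\frac{L^2}4.$$

For $|y|\le L$, the difference $\Gamma(y,y)-\Gamma(x,y)$ is an integral over the arc formed by these points and over its conjugate. This proves (19) for such $y$.

For $y>L$, the same argument bounds $\Gamma(L,y)-\Gamma(x,y)$. Evaluate $\Gamma(L,y)$ on the two segments through $L$. On them $\mathrm{Re}(z-L)^2\le0$ and $\mathrm{Re}\,z\ge L/2$, so

$$\mathrm{Re}\Big(\frac{z^2}2-zy\Big)=\frac{\mathrm{Re}(z-L)^2-L^2}2-(y-L)\,\mathrm{Re}\,z\le-\frac{Ly}2.$$

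Also $m(y)=\phi(y)\le e^{-Ly/2}$. Since $x\le L<y$, we have $-Ly/2\le x^2/4-xy/2-L^2/4$, and (19) follows. The case $y<-L$ is symmetric.

*Step 3: convolution.* Put $y=x-hY$ in (19) and take expectations. Since $M(hx/2)\le C$, Fubini's theorem gives, for $|x|\le L$,

$$\Big|g_0(x)-\frac1{2\pi i}\int_{\overline{w(x)}}^{w(x)}e^{z^2/2-zx}B(z)\,dz\Big|\le CKR\,e^{-x^2/4-L^2/4}.$$

Extend this integral to the whole line $\mathrm{Re}\,z=x/2$. At height $\pm t$, with $t\ge t_0=\mathrm{Im}\,w(x)$,

$$|e^{z^2/2-zx}|=e^{-x^2/4-R^2/2}\,e^{-(t^2-t_0^2)/2}.$$

For $t\ge R$ we have $(t^2-t_0^2)/2\ge R(t-R)+(t-R)^2/2$. By (16), the added rays therefore contribute at most $CKRe^{-x^2/4-R^2/2}$. Hence

$$|g_0(x)-\psi(x)|\le CKR\,e^{-x^2/4-L^2/4},\qquad|x|\le L.$$

For $|x|>L$, use $(g_0-\psi)^2/g_0\le2g_0+C\phi$. Together with (18), these bounds give

$$\delta:=\int\frac{(g_0-\psi)^2}{g_0}\le CK^2R^3e^{-L^2/2}.$$

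Finally let $\sigma=\int m\le C$ and $g=g_0/\sigma\in\mathcal P(1,h)$. Expanding the squares gives $\chi(\psi,g)=\sigma\delta-(\sigma-1)^2\le C\delta$. □

**Upper bound in Proposition 2.** If $\rho>0$, case (a) gives $V(h)\le Ch^{-3}e^{-\ell^2/2h^2}$ for every fixed $\ell\in(0,\sqrt2\,\rho)$, as required.

If $\rho=0$, it suffices to bound $V$ for $h\le1$. Take $Z=G$ and choose $T$ with $P(|Y|\le T)\ge1/2$. Then $g(x)\ge\frac12\phi(|x|+T)$, so $\int\phi^2/g\le C$. □

**Proof of (10).** Zeros of $M$ are isolated, so case (b) is available for $r$ slightly larger than $\rho$. Choose $\ell$ with $r^2-(r-\rho)^2<\ell^2/2<r^2$. Then

$$K^2R^3e^{-L^2/2}=R^3\exp\Big(-b^2-\frac{\ell^2/2-r^2+(r-\rho)^2}{h^2}\Big)=o(e^{-b^2}).$$

The expansion of $\psi/\phi$ follows from the definition of $\psi$. □
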